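# How Many Steps Does the k-step Spatial Sign Covariance Matrix Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** The k-step Sign Covariance Matrix is Tyler's fixed-point iteration, started at the identity and stopped early. We determine how many steps it needs, in the worst case over all scatter matrices, to come within relative error $\eta$ of Tyler's M-estimator. The data are $n$ uncontaminated observations from a $p$-variate elliptical distribution with known centre, with $n$ large, $2\le p<n$ and $1/n\le\eta\le1/2$. For $p\le n^{1-\varepsilon}$ the answer is $\log_2(\log n/\log p)+\log(1/\eta)/\log(1+p/2)$, up to an additive constant depending only on $\varepsilon$. For $p=n^{1-o(1)}$ it is of order $\log n/\log(n/p)$, with leading constant 2 when $\eta$ is fixed. In fixed dimension, the estimator is therefore consistent for the shape, uniformly over all scatter matrices, if and only if $k-\log_2\log n\to\infty$.

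**Keywords** Affine equivariance · Hilbert's projective metric · Iteration complexity · Spatial signs · Tyler's M-estimator

## 1 Introduction

Consider $n$ observations of dimension $p$, with $2\le p<n$, of the form
$$X_j=R_j\Sigma^{1/2}U_j,\qquad j=1,\dots,n. \tag{1}$$
Here $\Sigma$ is positive definite, the $U_j$ are independent and uniform on the unit sphere, and the radii $R_j>0$ are arbitrary. This covers every elliptical density with known centre. Put $\hat\Sigma_{-1}=I$ and
$$\hat\Sigma_k=\frac pn\sum_{j=1}^n\frac{X_jX_j^\top}{X_j^\top\hat\Sigma_{k-1}^{-1}X_j},\qquad k\ge0. \tag{2}$$
Up to scale, $\hat\Sigma_0$ is the *Sign Covariance Matrix* (SCM) and $\hat\Sigma_k$ is the *k-step SCM* of Croux et al (2010). The fixed point $\hat\Sigma_\infty$ is the M-estimator of Tyler (1987). It exists and is unique up to scale for $n>p$ points in general position (Kent and Tyler 1988), hence almost surely.

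Tyler's estimator is affine equivariant, but its breakdown point is at most $1/p$. The SCM has a high breakdown point, but can be very inefficient when $\Sigma$ is ill-conditioned (Magyar and Tyler 2014). Croux et al (2010) showed that every finite $k$ keeps the high breakdown point. For $p=2$ they also found that about three steps nearly recover the eigenvector efficiency of Tyler's estimator, except at extremely ill-conditioned $\Sigma$. This raises the question of how many steps make up for the lack of affine equivariance *at every* $\Sigma$, and in any dimension.

The best published guarantees we know of give no finite answer. Franks and Moitra (2020) proved that $O(|\log\det\Sigma|+p+\log(1/\delta))$ steps give relative Frobenius error $\delta$ when $n\ge Cp\log^2p$. Lau and Ramachandran (2025) extended this to $n\ge Cp$. These bounds have exponentially small failure probabilities, but they are unbounded in $\Sigma$ and at least linear in $p$. For deterministic data, Cederberg (2026) gives a global convergence rate, while Lerman and Zhang (2026) and Holmes (2027) study the boundary where Tyler's estimator ceases to exist.

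This paper answers the question under model (1), for large $n$, all $p<n$ and accuracies down to $1/n$. The number of steps is found up to an additive constant when $p\le n^{1-\varepsilon}$, and up to a constant factor otherwise. At fixed accuracy we obtain its exact leading term whenever it diverges. It is doubly logarithmic in $n$ for fixed $p$, and bounded when $p$ is a fractional power of $n$.

Section 2 states the result and its statistical consequences. Sections 3 and 4 derive the upper and lower bounds from five lemmas, which are proved in the Appendix. Section 5 discusses the limitations.

## 2 Number of steps

We compare positive definite matrices by Hilbert's projective metric
$$d(A,B)=\log\frac{\lambda_{\max}(B^{-1}A)}{\lambda_{\min}(B^{-1}A)} .$$
It is affine invariant and ignores scale. One has $d(A,B)\le\eta$ exactly when $B\preceq sA\preceq e^\eta B$ for some $s>0$. The distance $D_k=d(\hat\Sigma_k,\hat\Sigma_\infty)$ does not increase with $k$. Define
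$$N=\min\{k\ge0:D_k\le\eta\},\qquad K(n,p,\eta)=\min\{k:\Pr\nolimits_\Sigma(N\le k)\ge\tfrac12\text{ for every }\Sigma\},$$
and
$$k_0=\log_2\frac{\log n}{\log p}+\frac{\log(1/\eta)}{\log(1+p/2)},\qquad \ell=\frac{\log n}{\log(n/p)}\ge1 .$$
We write *w.h.p.* for "with probability tending to one as $n\to\infty$, uniformly in $p$ and $\Sigma$".

**Theorem 1** *Assume model (1).*

*(a) There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $2\le p<n$ and $1/n\le\eta\le1/2$,*
$$k_0+\ell-C\;\le\;K(n,p,\eta)\;\le\;k_0+C\ell .$$

*(b) If $\ell\to\infty$, $\eta\le1/2$ and $\log(1/\eta)=o(\log n)$, then $K(n,p,\eta)=(2+o(1))\,\ell$.*

*More precisely, $N$ satisfies the upper bounds w.h.p., and it satisfies the lower bounds w.h.p. at a matrix $\Sigma=\mathrm{diag}(1,\gamma,\dots,\gamma)$, with $\gamma$ depending on $n$ and $p$.*

If $p\le n^{1-\varepsilon}$ then $\ell\le1/\varepsilon$, so $K=k_0+O(1/\varepsilon)$. For fixed $\eta$, the two parts together give
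$$K(n,p,\eta)\sim\log_2\frac{\log n}{\log p}+\frac{2\log n}{\log(n/p)}$$
whenever the right side tends to infinity. Table 1 lists some cases.

**Table 1** Worst-case number of steps at a fixed accuracy $\eta$.

| Dimension | $K(n,p,\eta)$ |
|---|---|
| $p$ fixed | $\log_2\log n+O(1)$ |
| $p\sim n^{a}$, $0<a<1$ | $O(1)$ |
| $p/n\to y\in(0,1)$ | $(2+o(1))\log n/\log(1/y)$ |
| $p=n-1$ | $(2+o(1))\,n\log n$ |

**Corollary 1** *Under model (1), let $k$ depend on $n$. All convergences below are in probability, uniformly over $\Sigma$.*

*(i) For fixed $p$, $d(\hat\Sigma_k,\Sigma)\to0$ if and only if $k-\log_2\log n\to\infty$.*

*(ii) For fixed $p$, $\sqrt n\,d(\hat\Sigma_k,\hat\Sigma_\infty)\to0$ if and only if*
$$k-\frac{\log n}{2\log(1+p/2)}-\log_2\log n\to\infty .$$

*(iii) Let $p=o(n)$. Some constant $k$ gives $d(\hat\Sigma_k,\Sigma)\to0$ if and only if $n^\varepsilon\le p\le n^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. In that case $k=\lceil C/\varepsilon\rceil$ gives $d(\hat\Sigma_k,\Sigma)\le C\sqrt{p/n}$ w.h.p.*

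To see this, note that $d(\hat\Sigma_\infty,\Sigma)\le C\sqrt{(p+\log n)/n}$ w.h.p., by Lemma 2 below. Then apply Theorem 1(a) with an arbitrarily small fixed $\eta$ for (i), and with an arbitrarily small multiple of $n^{-1/2}$ for (ii). For the two directions of (iii), take $\eta=1/2$ and $\eta=1/n$.

Under (ii), the k-step SCM has the limit law of Tyler's shape estimator uniformly in $\Sigma$. This costs nothing in breakdown point. Indeed, (2) does not expand $d$, so $d(\hat\Sigma_k,I)\le(k+1)\,d(\hat\Sigma_0,I)$ for any nonzero data spanning $\mathbb R^p$. The shape of $\hat\Sigma_k$ therefore cannot break down before that of the SCM.

## 3 Upper bounds

From now on $n$ is large, $\operatorname{tr}\Sigma=p$, and
$$q=n-p,\qquad m=\log(n/p),\qquad L=\min(p,n/p),\qquad\rho=2/(p+2).$$
The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. We fix a sufficiently large absolute constant $C_0$. Constants in statements about the range $n\ge C_0p$ remain valid when $C_0$ is enlarged.

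### 3.1 Weights

For a vector $w$ and a positive definite matrix $V$, set
$$V(w)=\frac pn\sum_jw_jU_jU_j^\top,\qquad \mathcal T_n(V)=\frac pn\sum_j\frac{U_jU_j^\top}{U_j^\top V^{-1}U_j}.$$
For $w>0$, let $T(w)_j=1/(U_j^\top V(w)^{-1}U_j)$. The matrices $V_k=\Sigma^{-1/2}\hat\Sigma_k\Sigma^{-1/2}$ satisfy $V_{-1}=\Sigma^{-1}$ and
$$V_k=\mathcal T_n(V_{k-1})=V(w^k),\qquad w^0_j=\frac1{U_j^\top\Sigma U_j},\qquad w^{k+1}=T(w^k).$$
Tyler's estimator corresponds to $V_*=V(w^*)$, where $T(w^*)=w^*$. Thus $D_k=d(V_k,V_*)$, and $\Sigma$ enters only through the starting value.

For positive vectors put $d(w,b)=\max_{i,j}\log(w_ib_j/w_jb_i)$. The maps $w\mapsto V(w)$ and $V\mapsto(1/U_j^\top V^{-1}U_j)_j$ are monotone and homogeneous of degree one, so they do not increase $d$. In particular,
$$D_{k+1}\le d(w^{k+1},w^*)\le D_k.$$
The use of this metric for scaling iterations goes back to Franklin and Lorenz (1989).

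Given $b>0$, let $h_j=(pb_j/n)^{1/2}V(b)^{-1/2}U_j$, so that $\sum_jh_jh_j^\top=I$. The matrix $H(b)=(h_i^\top h_j)$ is the orthogonal projection onto the column space of the matrix with rows $\sqrt{b_j}\,U_j^\top$. Its diagonal is
$$H_{jj}(b)=\frac pn\,\frac{b_j}{T(b)_j}. \tag{3}$$
The matrix $P^b_{ij}=H_{ij}(b)^2/H_{ii}(b)$ is stochastic. We write $P^b(i,J)=\sum_{j\in J}P^b_{ij}$ and $P=P^{w^*}$. The matrix $P$ is the derivative of the iteration in logarithmic weights (see Holmes 2027). It also controls the iteration globally, through an instance of the inequality of Choi (1974).

**Lemma 1** *For positive vectors $w,b$ and $x_j=w_j/b_j$,*
$$\Big(\sum_jP^b_{ij}/x_j\Big)^{-1}\le\frac{T(w)_i}{T(b)_i}\le\sum_jP^b_{ij}x_j. \tag{4}$$
*If $P^b(i,J)\ge\delta$ for all $i$ and all $|J|\ge n/2$, then*
$$d(Tw,Tb)\le d(w,b)-\tfrac\delta3\min\{1,d(w,b)\}, \tag{5}$$
$$\min\{1,d(w^*,b)\}\le 3\,d(Tb,b)/\delta. \tag{6}$$

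### 3.2 The limit and the starting value

**Lemma 2** *(i) W.h.p., $P(i,J)\ge cq/n$ for all $i$ and all $|J|\ge n/2$.*

*(ii) If $n\ge C_0p$, then w.h.p. each of $d(w^*,\mathbf 1)$, $\|V(\mathbf 1)-I\|$ and $d(V_*,I)$ is at most $C\sqrt{(p+\log n)/n}\le1/10$.*

*(iii) If $n/p$ stays bounded and $\epsilon_n\to0$, then $(n/q)\max_i\max_{|J|\le\epsilon_nn}P(i,J\setminus\{i\})\to0$ in probability.*

The bound on $d(V_*,I)$ is due to Lau and Ramachandran (2025), and (i) is related to their subset condition. Zhang et al (2016) showed that Tyler's weights are nearly constant when $p/n\to y\in(0,1)$. We derive what we need directly from (6).

By (5) and Lemma 2(i), w.h.p. and for every $k$,
$$N\le k+C\,\frac nq\,\big\{1+d(w^k,w^*)+\log(1/\eta)\big\}. \tag{7}$$

The next lemma shows that the SCM has already forgotten most of the ill-conditioning of $\Sigma$. Put $x^k_j=w_j^k/w_j^*$ and $M_k=V_*^{-1/2}V_kV_*^{-1/2}$.

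**Lemma 3** *W.h.p., $w^*$ can be scaled so that the following hold for all $k\ge0$.*

*(i) $\min_jx_j^k\ge c/\log^2n$ and $\max_jx_j^0\le Cn^2\log^4n$. Hence $d(w^0,w^*)\le(2+o(1))\log n$.*

*(ii) $\displaystyle\frac1n\sum_j\log x^k_j\le\frac1p\log\det M_k\le4m+4\log\log n$.*

*(iii) If $\Sigma\propto\mathrm{diag}(1,n^{-4},\dots,n^{-4})$, then $\lambda_{\max}(M_k)\ge c\,(p/n)^{k+1}n^2/\log^3n$.*

### 3.3 The effect of one step

Inequality (7) cannot give fewer than order $\log n$ steps. The smaller counts in Theorem 1 come from the following lemma. Its first part says that a step roughly takes the square root of the condition number or divides it by $n/p$, whichever is slower.

**Lemma 4** *Let $n\ge C_0p$. W.h.p. the following hold simultaneously for all positive definite $V$. Write $\Delta=d(V,I)$ and $D=d(V,V_*)$, and let $\Delta',D'$ be the same quantities for $\mathcal T_n(V)$.*

*(i) $\Delta'\le\max\{\Delta/2+\sqrt\Delta+C,\ \Delta-m'\}$, where $m'=m-2\log(1+m)-C\ge m/2$.*

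*(ii) If $L$ exceeds an absolute constant and $D\le(\log L)/12$, then $D'\le L^{-1/7}D$.*

*(iii) If $p\le n^{1/40}$, then $|D'-\rho D|\le C(D+n^{-1/4})D$.*

### 3.4 Counting the steps

We work on the events of Lemmas 2–4.

*Part (a) for $n<C_0p$.* Here $m\le q/p\le C_0q/n$. Lemma 3(i) and (7) with $k=0$ give $N\le C\ell$.

*Part (a) for $n\ge C_0p$.* Let $\Delta_k=d(V_k,I)$, so that $\Delta_0\le(2+o(1))\log n$. Let $g(\Delta)=\Delta/2+\sqrt\Delta+C$ be the first term in Lemma 4(i). Since $C_0$ is large, $g(\Delta)\le3\Delta/4$ for $\Delta\ge m$. There are four stages.

First, $\Delta_k$ drops by at least $m'$ per step while $\Delta_k\ge4m$, and by at least $m/4$ per step while $\Delta_k\ge m$. Hence $\Delta_{k_1}\le m$ for some
$$k_1\le\Delta_0/m'+13\le C\ell. \tag{8}$$

Second, if $\Delta\le m$ then $\Delta-m'\le\Delta/2$, so $\Delta'\le g(\Delta)\le m$. This gives $\sqrt{\Delta'}\le\sqrt{\Delta/2}+C$, and by iteration $\Delta_{k_1+j}\le2^{1-j}m+C$. Thus
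$$D_{k_2}\le\tfrac1{32}\log L+C\qquad\text{for}\quad k_2=k_1+\lceil\log_2(m/\log L)\rceil+6 .$$
Note that $m/\log L\le\log n/\log p$.

Third, any accuracy $\eta'\le1/2$ is reached in at most
$$C\{1+\log(1/\eta')/\log L\} \tag{9}$$
further steps. This follows from Lemma 4(ii) if $L$ exceeds a large absolute constant. Otherwise $D_{k_2}\le C$, and it follows from (7). If $p>n^{1/40}$, then (9) with $\eta'=\eta$ is at most $C\ell$, and we are done.

Fourth, let $p\le n^{1/40}$, so that $L=p$ and $\ell\le2$. Fix a small absolute constant $c_1$. By (8) and (9), there is an absolute integer $C_1$ such that
$$D_{k_3}\le c_1/p\qquad\text{for}\quad k_3=\lfloor\log_2(\log n/\log p)\rfloor+C_1 .$$
For $k\ge k_3$, Lemma 4(iii) gives $D_{k+1}=\rho D_k(1+\theta_k)$, with $|\theta_k|\le Cp(D_k+n^{-1/4})\le1/2$. In particular $D_{k+1}\le3D_k/4$. The sum of the $|\theta_k|$ over $\log^2n$ steps is therefore bounded, and
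$$c\rho^jD_{k_3}\le D_{k_3+j}\le C\rho^jD_{k_3},\qquad0\le j\le\log^2n. \tag{10}$$
Since $1/\rho=1+p/2$, we obtain $N\le k_0+C$.

*Part (b).* By passing to subsequences, we may assume that $n/p$ either tends to infinity or stays bounded.

If $n/p\to\infty$, then $m'\sim m$, and (8) gives $k_1\le(2+o(1))\ell$. Since $\ell\to\infty$, eventually $L=n/p$. So $k_2=k_1+6$, and (9) with $\eta'=\eta$ is $o(\ell)$.

If $n/p$ is bounded, put $\tau=\exp(\sqrt{\log n})$. By Lemma 3(i) and (ii), every set $\{j:x_j^k>\tau\}$ has at most $O(n\log\log n/\sqrt{\log n})$ elements. Use (4) with $b=w^*$, together with $P_{ii}=p/n$ and Lemma 2(iii). This gives, uniformly in $k$,
$$\max_j(x_j^{k+1}-\tau)_+\le\Big(\frac pn+o(1)\frac qn\Big)\max_j(x_j^k-\tau)_+ .$$
The factor equals $e^{-(1-o(1))m}$, because $q/p=O(m)$. By Lemma 3(i), after $(2+o(1))\ell$ steps we have $\max_jx_j^k\le2\tau$, and so $d(w^k,w^*)\le2\sqrt{\log n}$. By (7), another $o(\ell)$ steps suffice.

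## 4 Lower bounds

### 4.1 Large dimension

Take $\Sigma\propto\mathrm{diag}(1,n^{-4},\dots,n^{-4})$. Since $\lambda_{\min}(M_k)\le(\det M_k)^{1/p}$, Lemma 3(ii) and (iii) give w.h.p.
$$D_k\ge2\log n-(k+5)m-C\log\log n .$$
Hence $N\ge(2-o(1))\ell-5$ for every $\eta\le1/2$. This proves the lower bound in (b).

It also proves the lower bound in (a) when $p>n^\alpha$, for any fixed $\alpha>0$, because $k_0$ is then bounded.

### 4.2 Small dimension

Let $\mathcal T(V)=E\,\mathcal T_n(V)$ be the population step. The recursion of Croux et al (2010) shows that for $p=2$ it takes exactly the square root of the condition number. We need a lower bound for all $p$.

**Lemma 5** *For $\kappa\ge1$, the matrix $\mathcal T(\mathrm{diag}(1,\kappa,\dots,\kappa))$ is proportional to $\mathrm{diag}(1,\kappa',\dots,\kappa')$, where $\kappa'\le\kappa$ and*
$$\log\kappa'\ge\max\Big\{\frac12\log\kappa-\log p,\ \frac{\min(1,\log\kappa)}{12p}\Big\}.$$

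Let $p\le n^\alpha$, where $\alpha\le1/128$ will be chosen below. Take $\Sigma^{-1}\propto W_{-1}=\mathrm{diag}(1,n^{1/10},\dots,n^{1/10})$. Let $W_k$ be $\mathcal T(W_{k-1})$, rescaled to have first entry 1.

The $W_k$ are deterministic and satisfy $I\preceq W_k\preceq n^{1/10}I$. So $\mathcal T(W_k)\succeq I$, and $\mathcal T_n(W_k)$ is an average of independent matrices of Frobenius norm at most $pn^{1/10}\le n^{1/5}$. Therefore
$$E\|\mathcal T_n(W_k)-\mathcal T(W_k)\|_F\le n^{-3/10}.$$
By Markov's inequality, the sum of these errors over $k\le\log n$ is w.h.p. at most $n^{-1/4}$. Moreover
$$d(V_k,W_k)\le d(V_{k-1},W_{k-1})+d(\mathcal T_nW_{k-1},\mathcal TW_{k-1}).$$
With $\Lambda_k=d(W_k,I)$ and Lemma 2(ii), we obtain w.h.p.
$$D_k\ge\Lambda_k-Cn^{-1/4},\qquad k\le\log n. \tag{11}$$

Lemma 5 gives $\Lambda_k+2\log p\ge2^{-(k+1)}(\log n)/10$. So $\Lambda_{k'}\ge1$ for $k'=\lfloor\log_2(\log n/\log p)\rfloor-7$, and (11) yields $N>k'$.

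The same lemma then gives $\Lambda_{k_3}\ge(12p)^{-(C_1+7)}$, with $k_3$ as in Section 3.4. Choose the absolute constant $\alpha$ so small that this exceeds $n^{-1/5}$ for large $n$. Since $1/\rho\ge\max(2,\sqrt p)$, (10) and (11) imply
$$D_{k_3+j}\ge\rho^{\,j+C},\qquad0\le j\le\log^2n .$$
Hence $N>k_3+j$ for every integer $j$ with $0\le j<\log(1/\eta)/\log(1/\rho)-C$. Together with $N>k'$, this gives $N\ge k_0-C$. As $\ell\le2$, Theorem 1 is proved.

## 5 Conclusion

On elliptical samples with known centre, a number of steps that does not depend on $\Sigma$ brings the SCM close to an affine equivariant estimator. The three terms of Theorem 1 have separate origins. The term $\ell$ is the time needed to remove the excess weight, of order up to $n^2$, that the SCM can put on one observation. The doubly logarithmic term counts square roots of the condition number. The remaining term comes from the local rate $2/(p+2)$. Since $\log_2\log n<4$ for $n\le10^6$, the result is in line with the small values of $k$ found adequate by Croux et al (2010), although our constants are not explicit.

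The main limitation is that the centre is known. For an independent elliptical sample with unknown centre, the theorem applies to the differences $X_{2j}-X_{2j-1}$, with $\lfloor n/2\rfloor>p$ in place of $n$.

It does not cover centring at the spatial median, which is itself not uniformly consistent in Mahalanobis distance. To see this, take $n$ odd and Gaussian data with $\Sigma=\mathrm{diag}(1,\gamma,\dots,\gamma)$. Consider the observation with median first coordinate. As $\gamma\to0$, the unit vectors pointing from it to the other observations have a sum tending to zero, so it is eventually the spatial median. Its standardized second coordinate is standard normal, whatever $n$ is.

Finally, we do not count steps for contaminated samples. For $p=n^{1-o(1)}$ and polynomially small $\eta$, we obtain the order of $K$ but not its leading constant.

## Appendix

**Proof of Lemma 1.** Let $M=\sum_jx_jh_jh_j^\top$ and $e=h_i/\|h_i\|$. Then $T(w)_i/T(b)_i=1/(e^\top M^{-1}e)$ and $P^b_{ij}=(e^\top h_j)^2$. The upper bound in (4) is the Cauchy–Schwarz inequality $1/(e^\top M^{-1}e)\le e^\top Me$. The lower bound follows from
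$$e^\top M^{-1}e=\max_v\sum_j\{2(e^\top h_j)(v^\top h_j)-x_j(v^\top h_j)^2\}\le\sum_j(e^\top h_j)^2/x_j .$$

Put $D=d(w,b)$ and scale $w$ so that $e^{-D/2}\le x_j\le e^{D/2}$. By (4), the ratios $T(w)_i/T(b)_i$ lie in the same interval. If at least half of the $x_j$ are at most 1, these ratios are at most $e^{D/2}\{1-\delta(1-e^{-D/2})\}$. Otherwise the same bound holds for their reciprocals. Since $1-e^{-D/2}\ge\min(1,D)/3$, we get (5).

Inequality (6) follows from (5) and $d(w^*,b)\le d(Tw^*,Tb)+d(Tb,b)$. $\square$

**Four properties of the sample.** The vector $a_j=\sqrt p\,U_j$ is isotropic and sub-Gaussian with an absolute constant. For $p\ge2$ and a unit vector $v$, the density of $a_j^\top v$ on $[-1,1]$ lies between two positive absolute constants. Thus $\Pr(|a_j^\top v|\le s)\le Cs$, which is also true for $p=1$.

For any probability measure $\nu$ and any $A\succeq0$ of trace one,
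$$\nu(a^\top Aa\le s^2)\le\tfrac43\sup_{\|v\|=1}\nu(|a^\top v|\le2s). \tag{12}$$
Indeed, conditionally on the event on the left, some unit eigenvector $v$ of $A$ has $E(a^\top v)^2\le s^2$, and Markov's inequality applies.

Let $\varphi(s)=s\log(e/s)$ on $[0,1]$ and $\varphi(s)=1$ for $s>1$. This function is nondecreasing, concave and subadditive. For $1\le p\le n/C_0$, the following hold w.h.p.

- **(R1)** $\|V(\mathbf 1)-I\|\le C\sqrt{(p+\log n)/n}$.
- **(R2)** $\|V(y)\|\le C\{p/n+\varphi(\bar y)\}$ for all $y\in[0,1]^n$, where $\bar y$ is the average of the $y_j$.
- **(R3)** $\frac1n\#\{j:a_j^\top Aa_j\le s^2\}\le C\{s+\varphi(p/n)\}$ for all $s>0$ and all $A\succeq0$ of trace one.
- **(R4)** $\frac1n\sum_j|U_j^\top BU_j|\le CL^{-1/2}\|B\|$ for all symmetric $B$ of trace zero.

By Vershynin (2018, Theorem 4.6.1), for a fixed set $J$ of size $r$, with probability at least $1-2e^{-u^2}$,
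$$\Big\|\sum_{j\in J}a_ja_j^\top-rI\Big\|\le C\{\sqrt r(\sqrt p+u)+(\sqrt p+u)^2\}.$$
Taking $r=n$ and $u^2=\log n$ gives (R1). Next take $u^2=3r\log(en/r)$. A union bound over $r$ and over the at most $(en/r)^r$ sets of size $r$ gives (R2) for indicator vectors. The general case follows from $y=\int_0^1\mathbf 1_{\{y>s\}}\,ds$ and Jensen's inequality.

For (R3) we use the relative Vapnik–Chervonenkis inequality (Boucheron et al 2005, Theorem 5.1). For a class with shatter coefficient $S$, it implies that with probability at least $1-1/n$, every set has empirical measure at most twice its probability plus $4\log(4nS(2n))/n$. A slab $\{|a^\top v|\le s\}$ is an intersection of two half-spaces, so $\log S(2n)\le Cp\log(en/p)$ for slabs. Now apply (12) to the empirical measure.

Property (R4) is trivial for $p\le2$. For $p\ge3$ and $\sigma\in\{-1,1\}^n$, put
$$F_\sigma=\Big\|\sum_j\sigma_j(U_jU_j^\top-I/p)\Big\|_F .$$
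The left side of (R4) is at most $\sqrt p\,\|B\|\max_\sigma F_\sigma/n$, and $EF_\sigma^2\le n$. Let $\mathbf U$ be the matrix with rows $U_j^\top$. By (R1), $\|\mathbf U\|\le2\sqrt{n/p}$ w.h.p. On this set, $F_\sigma$ is $4\sqrt{n/p}$-Lipschitz in $\mathbf U$ for the Frobenius norm. Extend it to the product of spheres with the same Lipschitz constant. The extension has a median at most $2\sqrt n$.

The product of spheres has Ricci curvature $p-2$. A 1-Lipschitz function on it therefore exceeds its median by $u$ with probability at most $Ce^{-cpu^2}$ (Ledoux 2001, Chapter 2). So the extension exceeds $2\sqrt n+C'n/p$ with probability at most $Ce^{-n}$, for a large absolute $C'$. A union bound over the $2^n$ sign vectors proves (R4).

Taking $A=vv^\top$ and a small constant $s$ in (R3), so that its right side is at most $1/6$, we also get
$$V(\mathbf 1_J)\succeq cI\qquad\text{for all }|J|\ge n/3. \tag{13}$$

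**Proof of Lemma 2.** Write $U_j=g_j/\|g_j\|$, where the $g_j^\top$ are the rows of a standard Gaussian $n\times p$ matrix $G$. Its column space $\mathcal E$ is uniformly distributed. We distinguish three ranges.

*Range 1: $1\le p\le n/C_0$.* With $v=V(b)^{-1}U_i$,
$$P^b(i,J)=\frac{v^\top V(b\mathbf 1_J)v}{v^\top V(b)v}.$$
If $d(b,\mathbf 1)\le1$, then (R1), (R2) and (13) give
$$P^b(i,J)\ge c\ \text{ for }|J|\ge n/3,\qquad P^b(i,J)\le C\{p/n+\varphi(|J|/n)\}\ \text{ for all }J. \tag{14}$$
Also $d(T\mathbf 1,\mathbf 1)\le d(V(\mathbf 1),I)$. So (6) with $b=\mathbf 1$ and (R1) prove (ii). Consequently (14) holds for $b=w^*$, which proves (i) in this range.

*Range 2: $\varepsilon\le p/n\le1-\varepsilon$, for a fixed $\varepsilon>0$.* Take $b_j=\|g_j\|^2$. Then $d(b,\mathbf 1)=o(1)$ w.h.p., and $H=H(b)$ is the projection onto $\mathcal E$. Each $H_{ii}$ has the $\mathrm{Beta}(p/2,q/2)$ law, so w.h.p. all of them are within $n^{-1/4}$ of $p/n$. By (3), $d(Tb,b)=o(1)$.

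The vector $(H_{ij})_{j\ne i}$ has squared norm $H_{ii}(1-H_{ii})$. Its direction is uniform in $\mathbb R^{n-1}$, and can be represented as a normalized Gaussian vector. Apply Bernstein's inequality to the squared norm of that vector, to the number of its small coordinates, and to the sum of squares of its large coordinates. With a union bound over $i$, we find that w.h.p., in every row:

- any $n/3$ off-diagonal coordinates carry at least a fraction $c$ of the squared norm;
- any $\epsilon_nn$ off-diagonal coordinates carry a fraction $o(1)$.

The first property and (6) give $d(w^*,b)=o(1)$, and hence $\|H(w^*)-H\|=o(1)$. Both properties therefore pass to the rows of $H(w^*)$. This gives (i), with a constant depending on $\varepsilon$, and (iii).

*Range 3: $q\le n/C_0$.* We use the classical Gale, or Naimark, complement. Given $G$, draw $G'$ from the law of a standard Gaussian $n\times q$ matrix conditioned to have column space $\mathcal E^\perp$. Marginally, $G'$ is standard Gaussian. Primes will denote objects built from its rows $g_j'$, to which Range 1 applies.

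The range of $H(w)$ is $\mathrm{diag}(\sqrt{w_j}/\|g_j\|)\mathcal E$. Its orthogonal complement is $\mathrm{diag}(\|g_j\|/\sqrt{w_j})\mathcal E^\perp$. Hence
$$I-H(w)=H'(w')\qquad\text{when}\quad w_jw_j'=\|g_j\|^2\|g_j'\|^2. \tag{15}$$
By (3), this correspondence matches the fixed points. At the fixed points it gives $P(i,J)=(q/p)P'(i,J)$ whenever $i\notin J$. So (14) for $P'$ proves (i), and it proves (iii) when $q/n\to0$.

For (i), the three ranges with $\varepsilon=1/C_0$ cover all $p$. For (iii), pass to subsequences along which $p/n$ converges. A limit in $(0,1)$ is covered by Range 2, and the limit 1 by Range 3. $\square$

**Proof of Lemma 3.** Put $b_j=\|g'_j\|^2/q$ if $q\le n/C_0$, and $b_j=1$ otherwise. The preceding proof, with (15) in the first case, shows that $d(w^*,b)\le2$ w.h.p. Scale $w^*$ so that $e^{-1}b\le w^*\le eb$. Then $x_j^0$ is within a factor $e$ of $1/\xi_j$, where $\xi_j=b_j\,U_j^\top\Sigma U_j$.

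For an orthogonal matrix $O$, the pair $(GO,G')$ has the same law as $(G,G')$. So $U_j$ is independent of $b_j$. By (12), each of the two factors of $\xi_j$ is at most $s^2$ with probability at most $Cs$. Therefore
$$\Pr(\xi_j\le s^2)\le E\min(1,Cs/\sqrt{b_j})\le Cs\log(e/s),\qquad0<s\le1 .$$
Taking $s=1/(n\log^2n)$ and a union bound gives the bound on $\max_jx_j^0$. The same tail estimate gives $E\xi_j^{-1/4}\le C$, so w.h.p.
$$\frac1n\sum_j(x_j^0)^{1/4}\le\log n. \tag{16}$$

Both factors of $\xi_j$ are convex combinations of squares of sub-Gaussian variables. W.h.p. they are at most $C\log n$ for all $j$, so $\min_jx_j^0\ge c/\log^2n$. By (4), $\min_jx_j^k$ does not decrease with $k$. This proves (i).

Now form the $h_j$ with the weights $w^*$. Then
$$\|h_j\|^2=\frac pn,\qquad M_k=\sum_jx_j^kh_jh_j^\top,\qquad x_j^{k+1}=\frac{p/n}{h_j^\top M_k^{-1}h_j}.$$
Thus $\operatorname{tr}(M_k^{-1}M_{k+1})=p$, and $\det M_{k+1}\le\det M_k$ by the arithmetic–geometric mean inequality. The Cauchy–Binet formula gives
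$$\det M_k=\sum_{|J|=p}\pi_J\prod_{j\in J}x_j^k,\qquad\pi_J=\det\big((h_j)_{j\in J}\big)^2 .$$
Evaluating and differentiating this identity at $x=\mathbf 1$ shows that $\pi$ is a probability distribution with inclusion probabilities $p/n$. Jensen's inequality gives the first inequality in (ii). Moreover, $(\det M_0)^{1/p}$ is at most the geometric mean of the $p$ largest $x_j^0$. By (16), this is at most $\{(n/p)\log n\}^4$, which proves the second.

In (iii), $U_j^\top\Sigma U_j\le a_{j1}^2+n^{-3}$. W.h.p. $\min_j|a_{j1}|\le(\log n)/n$, so $\max_jx_j^0\ge cn^2/\log^3n$. From $M_k\succeq x_j^kh_jh_j^\top$ we get both $x_j^{k+1}\ge(p/n)x_j^k$ and $\lambda_{\max}(M_k)\ge(p/n)x_j^k$. The claim follows. $\square$

**Proof of Lemma 4.** We work on (R1)–(R4) and the event of Lemma 2(ii). Let $w_j=1/(U_j^\top V^{-1}U_j)$, so that $\mathcal T_n(V)=V(w)$.

(i) Scale $V$ so that $A=V^{-1}/p$ has trace one, and put $\kappa=e^\Delta$. Then $\lambda_{\min}(V)\le1$, so $w_j=1/(a_j^\top Aa_j)\le\kappa$. By (R3), the fraction of weights above $s$ is at most $C\{s^{-1/2}+\varphi(p/n)\}$. Integrating over $(0,\kappa)$ gives
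$$\bar w/\kappa\le C\{\kappa^{-1/2}+\varphi(p/n)\}.$$
Apply (R2) to $w/\kappa$, using $\varphi(\varphi(p/n))\le(p/n)(1+m)^2$. This yields
$$\|V(w)\|\le C\{\sqrt\kappa\,(1+\Delta)+\kappa\,(p/n)(1+m)^2\}.$$
The average of the $1/w_j$ is $\operatorname{tr}(AV(\mathbf 1))\le2$. So at least half of the weights are at least $1/4$, and $V(w)\succeq cI$ by (13). Take logarithms and use $\log(1+\Delta)\le\sqrt\Delta$.

(ii) Scale $w^*$ so that its entries and the eigenvalues of $V_*$ lie in $[1/2,2]$. Scale $V$ so that $B=V^{-1}-V_*^{-1}$ has trace zero. We may assume $B\ne0$. The eigenvalues of $V_*V^{-1}$ lie on both sides of 1, hence in $[e^{-D},e^D]$. It follows that $\|B\|\le2De^D$ and
$$|w_j-w_j^*|=w_jw_j^*\,|U_j^\top BU_j|\le4e^D|U_j^\top BU_j| .$$
Apply (R2) and (R4) to $y_j=|U_j^\top BU_j|/\|B\|$. We get
$$\|V(w)-V_*\|\le CDe^{2D}\{p/n+\varphi(CL^{-1/2})\}\le CDe^{2D}L^{-1/3}\le CDL^{-1/6}.$$
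For large $L$ this is below $1/4$, and therefore $D'\le CDL^{-1/6}\le L^{-1/7}D$.

(iii) Since $0\le D'\le D$, we may assume that $D$ is below a small constant. Let $e_j$ be the unit vector along $V_*^{-1/2}U_j$, so that $(p/n)\sum_je_je_j^\top=I$. Scale $V$ so that $V_*^{-1/2}VV_*^{-1/2}=I+Y$ with $\lambda_{\min}(Y)=0$. Then $\|Y\|=D+O(D^2)$, and
$$1/(e_j^\top(I+Y)^{-1}e_j)=1+e_j^\top Ye_j+O(D^2).$$
Hence, in operator norm,
$$V_*^{-1/2}\mathcal T_n(V)V_*^{-1/2}=I+\frac pn\sum_j(e_j^\top Ye_j)e_je_j^\top+O(D^2). \tag{17}$$

By Lemma 2(ii), $\|e_j-U_j\|\le n^{-2/5}$. By Chebyshev's inequality, w.h.p. $n^{-1}\sum_jU_j^{\otimes4}$ is within $n^{-2/5}$ of its mean in Euclidean norm. So the middle term of (17) is within $Cp^{3/2}n^{-2/5}\|Y\|\le n^{-1/4}D$ of
$$p\,E[(U_1^\top YU_1)U_1U_1^\top]=\rho Y+\frac{\operatorname{tr}Y}{p+2}\,I .$$
The matrix (17) thus equals $(1+s)I+\rho Y+O(D^2+n^{-1/4}D)$, for a scalar $s=O(D)$. The logarithm of its condition number is $\rho D+O(D^2+n^{-1/4}D)$. $\square$

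**Proof of Lemma 5.** The form of the matrix follows by symmetry. The map $\mathcal T$ fixes $I$ and does not expand $d$, so $\kappa'\le\kappa$. Assume $\kappa>1$. Let $\beta$ be the squared first coordinate of $U_1$, and put
$$s=\kappa-1,\qquad z=E\frac1{1+s\beta},\qquad\mu=\frac1z\,E\frac\beta{1+s\beta}=\frac{1/z-1}s .$$
Then $\kappa'=(1-\mu)/\{(p-1)\mu\}$.

We have $\beta\le\cos^2\theta$, where $\theta$ is the uniformly distributed polar angle of the first two coordinates of $U_1$. Hence $z\ge E(1+s\cos^2\theta)^{-1}=\kappa^{-1/2}$. This gives $\mu\le1/(\sqrt\kappa+1)$ and $\kappa'\ge\sqrt\kappa/(p-1)$, which is the first bound.

Next, $E\beta=1/p$ and $\operatorname{Var}\beta=2(p-1)/\{p^2(p+2)\}$. Moreover
$$z\Big(\frac1p-\mu\Big)=s\,E\frac{(\beta-1/p)^2}{(1+s\beta)(1+s/p)}\ge\frac{s\operatorname{Var}\beta}{\kappa^2}.$$
So $\mu\le1/p$. Since $z\le1$,
$$\kappa'-1=\frac{1-p\mu}{(p-1)\mu}\ge\frac{2s}{(p+2)\kappa^2}\ge\frac{s}{p\kappa^2}.$$
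For $\kappa\le2$ this gives $\log\kappa'\ge(\log\kappa)/(8p)$.

Finally, $(1+s\beta)/(1+s'\beta)$ decreases in $\beta$ when $s'>s$. So the tilted mean $\mu$ decreases with $\kappa$, and $\kappa'$ increases. For $\kappa\ge2$ we conclude that $\log\kappa'\ge(\log2)/(8p)\ge1/(12p)$. $\square$
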